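# Metric Entropy Determines the Cost of Learning-Rate-Free Stochastic Optimization over Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for stochastic geodesically convex optimization are usually expressed through a lower bound on sectional curvature, and learning-rate-free methods are judged against tuned Riemannian SGD. We determine the optimal rate on each individual Hadamard manifold, with no lower curvature bound. Let $h(R)$ be the logarithm of the largest number of $R/4$-separated points within distance $R$ of the initial point. With $T$ sub-Gaussian gradients and a minimizer within distance $R$, the minimax error is $R\min\{1,\sqrt{h(R)/T}\}$, up to universal constants in the error and in $R$. Not knowing $R$ adds $\log R$ to $h(R)$ in expectation and $\log\log R$ at fixed confidence, and both terms are necessary. For entropy of regular growth, this identifies exactly the manifolds on which tuning can be removed at constant cost. We also construct surfaces on which Riemannian SGD needs exponentially more queries than our algorithm, even when its learning rates are chosen in hindsight.

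## 1. Introduction

Consider the problem

$$\min_{x\in\mathcal M} f(x), \tag{1}$$

where $\mathcal M$ is an $n$-dimensional Hadamard manifold and $f$ is geodesically convex and accessible through stochastic subgradients. Hyperbolic spaces and positive definite matrices are the standard examples of such manifolds.

Suppose the sectional curvature is at least $\kappa$, the stochastic subgradients have norm at most $L$, and a minimizer lies at distance $d_0$ from the initial point $x_0$. The benchmark for tuned Riemannian stochastic gradient descent (RSGD) is the rate $Ld_0\sqrt{\zeta_\kappa(d_0)/T}$, where $\zeta_\kappa(d)\asymp1+\sqrt{|\kappa|}\,d$ (Zhang & Sra, 2016). The tuning depends on $d_0$. Dodd, Sharrock & Nemeth (2024) removed this dependence with Riemannian Distance over Gradients (RDoG), whose tamed version reaches the benchmark up to a product of three logarithms.

Their work raises two questions. A user optimizes over one particular manifold, so what is the best possible rate on that manifold? And how much of it must be given up when $d_0$ is unknown? We answer both in terms of one function,

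$$h(R):=\log\max\{|S|:\ S\subset B(x_0,R),\ d(u,v)\ge R/4\text{ for all distinct }u,v\in S\}. \tag{2}$$

**Contributions.**

- We give a learning-rate-free algorithm whose guarantee depends on the geometry only through $h$, with no multiplicative logarithms (Theorem 3.4).
- We prove matching lower bounds on every Hadamard manifold, from every initial point (Theorem 3.6).
- When $h(2R)=O(h(R))$, we deduce that adaptation to $d_0$ costs only a constant factor in expectation if and only if $h(R)=\Omega(\log R)$. At fixed confidence the threshold is $\log\log R$ (Corollary 3.9).
- We show that no choice of learning rates makes RSGD attain these bounds in general (Theorem 3.3).

These results concern the number of oracle calls. Our algorithm is finite but not computationally efficient. The constants are universal for noise that is sub-Gaussian in each direction. For the narrower class of norm-bounded oracles, the bounds match up to a factor $\sqrt n$, and hence up to constants in each fixed dimension.

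## 2. Preliminaries

### 2.1. Riemannian Geometry

**Hadamard manifolds.** A Hadamard manifold is complete and simply connected, with nonpositive sectional curvature. Each $\exp_x$ is a diffeomorphism. Closed balls $B(x,R)$ are compact and convex, and projection onto them is nonexpansive. The function $\frac12d(\cdot,u)^2$ is smooth, with gradient $-\exp_x^{-1}(u)$ at $x$ and Hessian at least the identity.

**Comparison inequalities.** We use two standard facts (Bridson & Haefliger, 1999, Chapters II.1 and II.2):

$$\|\exp_x^{-1}(y)-\exp_x^{-1}(z)\|\le d(y,z), \tag{3}$$

$$d(\exp_x(av),\exp_x(aw))\ge a\,d(\exp_x v,\exp_x w)\qquad(a\ge1). \tag{4}$$

**Entropy bound.** A set is *$s$-separated* if its distinct points are at distance at least $s$. Although (2) involves only a coarse resolution, it controls all finer ones.

**Lemma 2.1.** *The function $h$ is finite and nondecreasing, and $h\ge n\log4$. If $v\in B(x_0,R)$ and $0<r\le R$, every $r/2$-separated subset of $B(v,r)$ has at most $e^{h(2R)}$ points.*

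*Proof.* Finiteness follows from compactness, and monotonicity from (4) at $x_0$. By volume comparison, a Euclidean ball of radius $R$ contains an $R/4$-separated set of at least $4^n$ points. By (3), $\exp_{x_0}$ preserves this separation.

For the last claim, apply $y\mapsto\exp_v\big(\frac Rr\exp_v^{-1}y\big)$. By (4) the image is $R/2$-separated, and it lies in $B(v,R)\subset B(x_0,2R)$. ∎

### 2.2. Function Classes

**Geodesic convexity.** A function is geodesically convex if it is convex along every geodesic. A vector $g\in\mathcal T_x\mathcal M$ belongs to $\partial f(x)$ if $f(y)\ge f(x)+\langle g,\exp_x^{-1}y\rangle$ for all $y$. The distance $d(\cdot,u)$ is geodesically convex, with subgradient

$$e_u(x):=-\exp_x^{-1}(u)/d(x,u),\qquad e_u(u):=0.$$

**Geodesic averages.** Given $y_1,\dots,y_m$, put $\bar y_1=y_1$ and $\bar y_i=\exp_{\bar y_{i-1}}\big(\frac1i\exp^{-1}_{\bar y_{i-1}}y_i\big)$. By induction, the average $\bar y_m$ lies in every convex set containing the $y_i$, and $f(\bar y_m)\le\frac1m\sum_if(y_i)$.

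## 3. Algorithms and Theory

We work under two assumptions.

**Assumption 3.1 (Geodesic convexity).** $\mathcal M$ is a Hadamard manifold, and $f:\mathcal M\to\mathbb R$ is geodesically convex with a minimizer $x_\star$. We write $d_0=d(x_0,x_\star)$.

**Assumption 3.2 (Locally sub-Gaussian gradients).** There is a known continuous function $\ell:\mathcal M\to(0,\infty)$ with the following property. Conditionally on the past, the oracle answer $\mathcal G(x)$ has a mean $\bar g\in\partial f(x)$ with $\|\bar g\|\le\ell(x)$, and

$$\mathbb E\exp\langle\mathcal G(x)-\bar g,v\rangle\le\exp\big(\ell(x)^2\|v\|^2/2\big)\qquad\text{for all }v\in\mathcal T_x\mathcal M.$$

By Hoeffding's lemma, this includes the oracles with $\|\mathcal G(x)\|\le\ell(x)$ considered by Dodd et al. (2024), whose tamed methods also use $\ell$. Throughout, we write

$$\omega(b):=\min\{1,\sqrt{b/T}\}.$$

### 3.1. Riemannian Stochastic Gradient Descent

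RSGD iterates $x_{t+1}=\exp_{x_t}(-\eta_tg_t)$ with $g_t=\mathcal G(x_t)$. We begin by showing that a method which is optimal on every manifold cannot have this form.

**Theorem 3.3.** *For every $T\ge1$ there is a Hadamard surface with $\sup_Rh(R)\le2\log(33T)$, together with an instance on it satisfying $\|\mathcal G\|\le1$ and $d_0\le3$, for which the following holds. For every outcome of the noise and all real $\eta_0,\dots,\eta_{T-1}$, every point $x$ in the convex hull of the RSGD iterates $x_0,\dots,x_T$ has $f(x)-f(x_\star)\ge1/2$.*

*Proof.* See Appendix B. ∎

The theorem covers RDoG and its weighted, normalized and tamed variants, with any geodesic averaging. On the same instance, the algorithm below, with $\epsilon=1$, reaches expected gap $1/4$ in $O(\log(2T))$ queries.

### 3.2. Riemannian Chained Barycenters

Our algorithm, *Riemannian Chained Barycenters* (RCB), keeps a distribution over candidate minimizers. It queries a point at which the rescaled directions to the candidates average to zero. Whatever the oracle returns, the distribution then has zero linearized gain. Exponential weights prevents any single candidate from gaining much more, and by convexity this bounds the optimality gap.

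**Scales.** Fix an initial estimate $\epsilon>0$ and a nondecreasing sequence $c_k\ge1+\log(k+1)$, indexed by $k\ge0$. Set

$$R_k=2^k\epsilon,\qquad b_k=h(2R_k)+c_k,\qquad \lambda_k=700\sqrt{b_k/T}.$$

Let $k(r)$ be the least $k\ge0$ with $R_k\ge r$, and put $\lambda(r)=\lambda_{k(r)}$. Let $K$ be the largest $k$ with $\lambda_k\le1$. If there is none, RCB returns $x_0$. Put $J=\lceil\log_2\sqrt T\rceil$.

**Candidate tree.** For each $k\le K$ we build a tree of depth $J$, whose *net nodes* $v$ carry labels $u_v\in B(x_0,R_k)$. Its top node, also denoted $k$, has depth $0$ and label $x_0$. The children of a node $v$ of depth $j<J$ are labeled by a maximal $2^{-j-1}R_k$-separated subset of

$$B(u_v,2^{-j}R_k)\cap B(x_0,R_k).$$

We join these trees using two more levels. For $i\ge1$, the children of *group $i$* are the top nodes $k\le K$ with $i-1\le\sqrt{\log(k+1)}<i$. The children of the *root* are the nonempty groups. Each internal node has a prior on its children, a width and a rate:

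| Node $v$ | Prior | Width $s_v$ | Rate $\beta_v$ |
|---|---|---|---|
| root | proportional to $2^{-i}$ | $5$ | $1/\sqrt T$ |
| group $i$ | uniform | $5$ | $i/\sqrt T$ |
| net node of scale $k$ and depth $j$ | uniform | $4\cdot2^{-j}$ | $\sqrt{h(2R_k)/T}$ |

At time $t$, node $v$ holds a distribution $p_t(\cdot\mid v)$ on its children, initially the prior. Let $P_t(w\mid v)$ be the product of these probabilities along the path from $v$ to a descendant $w$. Define

$$\rho_{t,k}(x):=\Big(R_k^2+\sum_{\text{leaves }w\text{ below }k}P_t(w\mid k)\,d(x,u_w)^2\Big)^{1/2}.$$

**Algorithm 1: RCB**

**Input:** $x_0$, $\epsilon$, $T$, $\ell$, $(c_k)$.

**For** $t=0,\dots,T-1$:

1. Set $x_t=\arg\min_x\sum_{k\le K}P_t(k\mid\mathrm{root})\,\rho_{t,k}(x)$ and $r_t=d(x_0,x_t)$.
2. Query $g_t=\mathcal G(x_t)$ and set $\xi_t=-g_t/\ell(x_t)-\lambda(r_t)\,e_{x_0}(x_t)$.
3. For a leaf $w$ of scale $k$, set $a_t(w)=\exp_{x_t}^{-1}(u_w)/\rho_{t,k}(x_t)$. For an internal node $v$, set $a_t(v)=\sum_cp_t(c\mid v)\,a_t(c)$, summing over its children.
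4. At every internal node, update $p_{t+1}(c\mid v)\propto p_t(c\mid v)\exp\big(\beta_v\langle\xi_t,a_t(c)\rangle/s_v\big)$.

**Output:** the geodesic average $\hat x$ of the $\lceil T/4\rceil$ iterates nearest to $x_0$.

**Optimality gap bounds.** The choice of $(c_k)$ determines the type of guarantee.

**Theorem 3.4.** *Suppose Assumptions 3.1 and 3.2 hold, and let $k=k(d_0)$.*

*(a) Let $\delta\in(0,1)$, $c_j=1+\log((j+1)/\delta)$ and $L_\star=\max_{B(x_0,4R_k)}\ell$. With probability at least $1-\delta$,*

$$f(\hat x)-f(x_\star)\le27L_\star R_k\min\{1,\lambda_k\}.$$

*(b) If $c_j=j+1$ and $\ell\equiv L$, then*

$$\mathbb Ef(\hat x)-f(x_\star)\le50LR_k\min\{1,\lambda_k\}.$$

*Proof.* See Appendix C. ∎

**Corollary 3.5.** *Let $D=\max\{d_0,\epsilon\}$. With universal constants, the bounds in (a) and (b) are respectively*

$$O\Big(L_\star D\,\omega\Big(h(4D)+\log\frac{\log_2(4D/\epsilon)}{\delta}\Big)\Big)\qquad\text{and}\qquad O\Big(LD\,\omega\Big(h(4D)+\log\frac D\epsilon\Big)\Big).$$

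*Proof.* Use $R_k\le2D$, $k+1\le\log_2(4D/\epsilon)$ and Lemma 2.1. ∎

### 3.3. Lower Bounds on Every Manifold

Fix $\mathcal M$, $x_0$ and a possibly randomized algorithm that makes $T$ queries. It may know the whole geometry, and may query and output any points. Consider all instances with $\ell\equiv1$ and $d_0\le R$.

Let $\mathrm{Err}(R)$ be the worst expected optimality gap over these instances. Let $\mathrm{Err}_\delta(R)$ be the least $\varepsilon$ such that, on each of them, the gap exceeds $\varepsilon$ with probability at most $\delta$. A star denotes the infimum over algorithms, which may then depend on $R$.

**Theorem 3.6.** *There is a universal $c>0$ such that the following hold for every Hadamard manifold, every $x_0$, every algorithm, every $\epsilon>0$ and every $\delta\in(0,1/8]$.*

*(a) For all $R>0$,*

$$\mathrm{Err}(R)\ge cR\,\omega(h(R)),\qquad \mathrm{Err}_\delta(R)\ge cR\,\omega\big(h(R)+\log(1/\delta)\big).$$

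*(b) For every integer $N\ge4$, at least half of the radii $R\in\{2\epsilon,4\epsilon,\dots,2^N\epsilon\}$ satisfy*

$$\mathrm{Err}_\delta(R)\ge cR\,\omega\big(h(R)+\log(N/\delta)\big).$$

*(c) If $\mathrm{Err}(0)\le\epsilon/\sqrt T$, then for all $R\ge\epsilon$,*

$$\mathrm{Err}(R)\ge cR\,\omega\big(h(R)+\log(R/\epsilon)\big).$$

*If only oracles with $\|\mathcal G\|\le1$ are allowed, the same statements hold for $\sqrt n\,\mathrm{Err}$ and $\sqrt n\,\mathrm{Err}_\delta$.*

*Proof.* See Appendix D. ∎

Each term in Corollary 3.5 is therefore necessary. Taking $\epsilon=R$ in Theorem 3.4 also gives the rate for a known radius.

**Corollary 3.7.** *There are universal $c,C>0$ such that, on every Hadamard manifold and for all $R>0$ and $T\ge1$,*

$$cR\,\omega(h(R))\le\mathrm{Err}^\star(R)\le CR\,\omega(h(2R)).$$

*For $\delta\le1/8$, the same holds for $\mathrm{Err}^\star_\delta$ with $\log(1/\delta)$ added to $h$.*

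**Remark 3.8.** For norm-bounded oracles, both ends of the $\sqrt n$ gap occur, so it cannot be closed using $h$ alone. Section 5 gives examples.

### 3.4. The Price of Being Learning-Rate-Free

Fix $\epsilon>0$. Call adaptation *free in expectation* if there is a constant $A$ such that, for every $T$, a single algorithm achieves $\mathrm{Err}(R)\le A\,\mathrm{Err}^\star(R)$ for all $R\ge\epsilon$. Define *free at confidence $\delta$* in the same way, using $\mathrm{Err}_\delta$.

**Corollary 3.9.** *Suppose $\sup_Rh(2R)/h(R)<\infty$, and fix $\delta\le1/8$. Adaptation is free in expectation if and only if*

$$\liminf_{R\to\infty}\frac{h(R)}{\log R}>0.$$

*It is free at confidence $\delta$ if and only if*

$$\liminf_{R\to\infty}\frac{h(R)}{\log\log R}>0.$$

*Proof.* See Appendix D.3. ∎

## 4. Related Work

**Riemannian optimization.** RSGD was analyzed by Bonnabel (2013) and Zhang & Sra (2016), and was made learning-rate-free by Dodd et al. (2024). Hamilton & Moitra (2021) and Criscitiello & Boumal (2022, 2023) derived lower bounds from the many disjoint balls available in negative curvature. Our lower bound builds on this packing idea. Criscitiello (2026) and Wu et al. (2026) recently proved the tight dimension-independent complexity $\zeta/\varepsilon^2$ for deterministic algorithms with exact oracles on hyperbolic space. Our bounds concern noisy oracles and hold on each Hadamard manifold separately.

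Rusciano (2019) gave a cutting-plane bound in terms of volume, which requires exact subgradients. Curvature-independent rates are also known with proximal access to the losses (Bačák, 2014) and under horospherical convexity (Sahinoglu & Shahrampour, 2025). We know of no earlier matching bounds for stochastic subgradients on an arbitrary Hadamard manifold.

**Learning-rate-free Euclidean optimization.** Upper bounds are due to McMahan & Orabona (2014), Carmon & Hinder (2022) and Ivgi et al. (2023), among others. Carmon & Hinder (2024) proved the Euclidean $\sqrt{\log}$ and $\sqrt{\log\log}$ lower bounds, and parts (b) and (c) of Theorem 3.6 adapt their testing problems. Our treatment of scales is related to noisy binary search (Karp & Kleinberg, 2007). Lawrence et al. (2025) use a norm penalty to localize a solution, as we do in Step 2.

**Entropy and aggregation.** Local entropy has described statistical rates since Le Cam (1973) and Birgé (1983). Exponential weights on a tree of nets is the algorithmic chaining of Gaillard & Gerchinovitz (2015) and Cesa-Bianchi et al. (2017). Paris (2021) and Hu et al. (2023) aggregate experts by barycenters. The dilation in Lemma 2.1 is a known device in metric geometry (see Cavallucci & Sambusetti, 2022). Here it makes the coarsest scale dominate the chaining sum, which is why the upper and lower bounds meet.

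## 5. Examples

**Ricci curvature bounded below.** Suppose $\mathrm{Ric}\ge(n-1)\kappa$ with $\kappa\le0$. The open balls of radius $R/8$ around a set $S$ as in (2) are disjoint, and they all lie in $B(u,17R/8)$ for each $u\in S$. Apply the Bishop–Gromov inequality at the center of the ball of least volume. Since $\sinh(17s)\le17e^{16s}\sinh s$, this gives

$$h(R)\le n\big(\log17+2\sqrt{|\kappa|}\,R\big). \tag{5}$$

In particular, $h\asymp n$ on $\mathbb R^n$, and adaptation there is not free.

**Hyperbolic space.** Let $n\ge2$ and $\kappa=-q^2<0$. For unit vectors $v,w$, the distance $d$ between $\exp_{x_0}(Rv)$ and $\exp_{x_0}(Rw)$ satisfies

$$\sinh(qd/2)=\tfrac12\|v-w\|\sinh(qR).$$

Thus $d\ge R/4$ whenever $\|v-w\|\ge\gamma:=2e^{-7qR/8}$. The unit sphere contains a $\gamma$-separated set of at least $\gamma^{-(n-1)}$ points. Together with Lemma 2.1 and (5), this gives $h(R)\asymp n\,\zeta_\kappa(R)$.

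Adaptation on hyperbolic space is therefore free in both senses. For norm-bounded oracles and $T\ge h(R)$, Theorem 3.6 gives the lower bound $\Omega(R\sqrt{\zeta_\kappa(R)/T})$. So the curvature factor of RDoG is necessary here in every dimension $n\ge2$.

**Products.** With norm-bounded oracles, the rate on $\mathbb R^n$ is $R/\sqrt T\asymp R\sqrt{h/(nT)}$. On $\mathbb H^2\times\mathbb R^{n-2}$, covering each factor gives $h=O(n+\zeta_\kappa)$, and the lower bound of the hyperbolic factor persists. When $\zeta_\kappa\ge n$ and $T\ge h$, the rate is thus $R\sqrt{h/T}$. These are the two cases in Remark 3.8.

**Surfaces of revolution.** Give the plane the metric $dr^2+\varphi(r)^2d\theta^2$, where $\varphi$ is smooth and convex, $\varphi(r)=r$ near $0$, and $\varphi'\le\Theta$. Its curvature is $-\varphi''/\varphi\le0$, so it is a Hadamard surface. The exponential map at the pole $o$ is $\Theta$-Lipschitz.

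For $R\ge d(o,x_0)$, a set as in (2) pulls back to an $R/(4\Theta)$-separated subset of a Euclidean disk of radius $2R$. Since $h$ is nondecreasing,

$$\sup_Rh(R)\le2\log(1+16\Theta). \tag{6}$$

With $\Theta=2$, RCB attains the Euclidean rate with universal constants. Yet $\varphi''/\varphi$ may be unbounded, in which case no finite $\kappa$ exists.

## 6. Discussion

One packing number determines both the stochastic complexity of (1) and the cost of not knowing the distance to a solution. The two costs add under the square root, so sufficient entropy growth absorbs the cost of adaptation.

RCB stores $T^{O(h(2R_k))}$ candidates at scale $k$ and uses global knowledge of the metric. It remains open which manifolds admit an efficient method with the same guarantees. It is also open which invariant gives dimension-independent constants for norm-bounded oracles. Finally, our lower bounds use general unbiased oracles. Better rates may be possible when each stochastic gradient comes from a geodesically convex sample loss.

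## A. Useful Results

### A.1. Geometry of the Queries

**Lemma A.1.** *At every step of RCB:*

1. *The point $x_t$ exists, is unique and lies in $B(x_0,R_K)$. Moreover, $a_t(\mathrm{root})=0$.*
2. *For all $k\le K$, we have $R_k\le\rho_{t,k}(x_t)\le r_t+2R_k$. Every leaf satisfies $\|a_t(w)\|\le\sqrt5$.*
3. *For each internal node $v$, the vectors $a_t(w)$ at the leaves below $v$ form a set of diameter at most $s_v$.*

*Proof.* (1) Each $\rho=\rho_{t,k}$ is smooth and coercive, with

$$\operatorname{grad}\rho(x)=-\sum_wP_t(w\mid k)\exp_x^{-1}(u_w)/\rho(x).$$

This gradient has norm less than one, by Cauchy–Schwarz. Since $\operatorname{Hess}(\rho^2/2)\succeq I$, we get $\rho\operatorname{Hess}\rho\succeq(1-\|\operatorname{grad}\rho\|^2)I\succ0$. The objective in Step 1 therefore has a unique minimizer, and its first-order condition is $a_t(\mathrm{root})=0$. Projection onto $B(x_0,R_K)$ increases none of the distances $d(\cdot,u_w)$, so the minimizer lies in that ball.

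(2) Write $R=R_k$. The bounds on $\rho$ follow from $(r_t-R)_+\le d(x_t,u_w)\le r_t+R$. The same inequalities give

$$d(x_t,u_w)\le2R+(r_t-R)_+\le\sqrt5\,\big(R^2+(r_t-R)_+^2\big)^{1/2}\le\sqrt5\,\rho(x_t).$$

(3) For the root and the groups, use $2\sqrt5\le5$. The labels of the leaves below a net node $v$ of depth $j$ lie within $\sum_{i\ge j}2^{-i}R=2^{1-j}R$ of $u_v$. Their diameter is thus at most $4\cdot2^{-j}R$. Apply (3) and $\rho\ge R$. ∎

### A.2. Exponential Weights with Sub-Gaussian Gains

Let $\mathcal F_t=\sigma(g_0,\dots,g_{t-1})$ and $\bar\xi_t=\mathbb E[\xi_t\mid\mathcal F_t]$. The quantities $x_t$, $p_t$ and $a_t$ are $\mathcal F_t$-measurable. Since $\lambda(r_t)\le\lambda_K\le1$, Assumption 3.2 gives

$$\|\bar\xi_t\|\le2,\qquad\mathbb E\big[e^{\langle\xi_t-\bar\xi_t,y\rangle}\mid\mathcal F_t\big]\le e^{\|y\|^2/2} \tag{7}$$

for every $\mathcal F_t$-measurable $y\in\mathcal T_{x_t}\mathcal M$.

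**Lemma A.2.** *Fix an internal node $v$. For each child $c$, put $y_t(c)=\langle\xi_t,a_t(c)-a_t(v)\rangle/s_v$ and $Y(c)=\sum_{t<T}y_t(c)$. Then for every $\theta\ge\beta_v$,*

$$\mathbb Ee^{\theta Y(c)}\le p_0(c\mid v)^{-\theta/\beta_v}\,e^{\theta^2T}.$$

*Proof.* Drop $v$ from the notation. Step 4 reads $p_{t+1}(c)=p_t(c)e^{\beta y_t(c)}/Z_t$, where $Z_t=\sum_{c'}p_t(c')e^{\beta y_t(c')}$. Since $p_T(c)\le1$,

$$e^{\theta Y(c)}\le p_0(c)^{-\theta/\beta}\prod_{t<T}Z_t^{\theta/\beta}.$$

Let $\bar y_t(c')=\mathbb E[y_t(c')\mid\mathcal F_t]$. These numbers have mean zero under $p_t$. By Lemma A.1(3) and (7), they lie in an interval of length $2$. We also have $\|a_t(c')-a_t(v)\|\le s_v$. Jensen's inequality, (7) and Hoeffding's lemma give in turn

$$\mathbb E[Z_t^{\theta/\beta}\mid\mathcal F_t]\le\sum_{c'}p_t(c')\,\mathbb E[e^{\theta y_t(c')}\mid\mathcal F_t]\le e^{\theta^2/2}\sum_{c'}p_t(c')e^{\theta\bar y_t(c')}\le e^{\theta^2}.$$

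Taking successive conditional expectations proves the claim. ∎

## B. RSGD Analysis

*Proof of Theorem 3.3.*

**The surface.** Put $\Theta=2T$ and $a=2^{-T-3}$. Take a surface of revolution as in Section 5, with $\varphi'=\Theta$ on $[a,\infty)$. By (6), $h\le2\log(33T)$.

For $r\ge a$ we have $\varphi(r)=\Theta(r-a')$ for some $a'\in(0,a)$. Call $\{r\le a\}$ the *cap*. Outside it, the coordinates $\varrho=r-a'$ and $\psi=\Theta\theta$ turn the metric into $d\varrho^2+\varrho^2d\psi^2$, with $\psi$ taken modulo $2\pi\Theta$. This is the flat metric in polar coordinates. A geodesic segment that avoids the cap therefore develops into a straight segment of the punctured plane. Along it, $\psi$ changes by less than $\pi$.

**The instance.** In the coordinates $(\varrho,\psi)$, let $x_0=(1,0)$ and $x_\star=(1,\pi\Theta)$. Then $d_0\le2(1+a')\le3$. Let $f=d(\cdot,x_\star)/\sqrt2$. The oracle returns $e_{x_\star}(x)$ rotated through $\pm\pi/4$, with a fair random sign. It is unbiased and has norm at most one.

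Let $H$ be the closed half-plane $\{|\theta|\le\pi/2\}$, including the pole. Its boundary is a complete geodesic, so $H$ is convex by uniqueness of geodesics. At any point of $H$ outside the cap, $\psi$ differs from $\psi(x_\star)$ by at least $\pi\Theta/2\ge\pi$ in either direction. Hence every geodesic from $H$ to $x_\star$ meets the cap. It follows that

$$f(x)-f(x_\star)\ge(1-a)/\sqrt2\ge1/2\qquad\text{for all }x\in H.$$

**The iterates.** We show by induction that $\varrho(x_t)\ge2^{-t}$ and $|\psi(x_t)|\le\pi t$ for $t\le T$. These bounds imply $x_t\in H$, and they hold at $t=0$.

Suppose they hold at some $t<T$. The geodesic from $x_t$ to $x_\star$ is straight until it meets the cap, where $\varrho<a$. Its initial direction is thus within angle $\arcsin(2^ta)<\pi/12$ of the inward radial direction. So the line spanned by $g_t$ makes an angle between $\pi/6$ and $\pi/3$ with the radial line.

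Along this entire straight line, $\varrho\ge\varrho(x_t)/2\ge2^{-t-1}>a$, so it avoids the cap. Whatever $\eta_t$ is, $x_{t+1}$ lies on this line, and $\psi$ changes by less than $\pi$. This completes the induction. Since $H$ is convex, it contains the convex hull of the iterates. ∎

## C. RCB Theoretical Analysis

### C.1. Overview

Write $k=k(d_0)$ and $R=R_k$.

Suppose first that $\lambda_k>1$. Then either $\hat x=x_0$, or $k>K$ and $d(\hat x,x_0)\le R_K<d_0$. In both cases

$$f(\hat x)-f(x_\star)\le\ell(\hat x)\,d(\hat x,x_\star)\le2R\max_{B(x_0,R)}\ell,$$

which proves Theorem 3.4 in this case.

From now on, assume $k\le K$, and define

$$Q:=\frac1T\sum_{t<T}\frac{\langle\bar\xi_t,\exp_{x_t}^{-1}x_\star\rangle}{\rho_{t,k}(x_t)}.$$

We first bound the upper tail of $Q$. We then show that $Q$ controls both the position of the output and its optimality gap.

### C.2. Chaining Bound

**Lemma C.1.** *For every $z\ge2b_k$, we have $\mathbb P\big(Q>60\sqrt{z/T}\big)\le2e^{-z}$.*

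*Proof.* By maximality of the nets and induction on the depth, there is a leaf $w$ of scale $k$ with $d(u_w,x_\star)\le2^{-J}R\le R/\sqrt T$. This leaf is deterministic.

Every parent–child pair $(v,c)$ on the path from the root to $w$ satisfies

$$\beta_v\le\sqrt{2b_k/T},\qquad\beta_v^{-1}\log\big(1/p_0(c\mid v)\big)\le\sqrt{2b_kT}. \tag{8}$$

To check this, let $i$ be the group containing $k$. Then $i\le1+\sqrt{\log(k+1)}\le\sqrt{2c_k}$. This group has prior at least $2^{-i}$ and at most $e^{i^2}$ children. By Lemma 2.1, each net node of scale $k$ has at most $e^{h(2R)}$ children. Substituting the rates from the table gives (8).

Take $\theta=\sqrt{z/T}$. Lemma A.2 and (8) give $\mathbb Ee^{\theta Y(c)}\le e^{2z}$ for each pair on the path. Since $a_t(\mathrm{root})=0$, telescoping yields

$$W:=\sum_{t<T}\langle\xi_t,a_t(w)\rangle=\sum_{(v,c)}s_vY(c).$$

The widths on the path sum to $S\le5+5+8=18$. By convexity of the exponential, $\mathbb Ee^{\theta W/S}\le e^{2z}$. Markov's inequality then gives

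$$\mathbb P\big(W>54\sqrt{zT}\big)\le e^{-z}.$$

Next, (7), the bound $\|a_t(w)\|^2\le5$ and Chernoff's method give

$$\mathbb P\Big(\sum_{t<T}\langle\bar\xi_t-\xi_t,a_t(w)\rangle>\sqrt{10zT}\Big)\le e^{-z}.$$

Finally, replacing $x_\star$ by $u_w$ changes each summand of $TQ$ by at most $2/\sqrt T$. This follows from (3), (7) and $\rho_{t,k}\ge R$. Since $z\ge1$ and $54+\sqrt{10}+2<60$, the lemma follows. ∎

### C.3. Output Stability Bound

Let $\hat r$ be the $\lceil T/4\rceil$-th smallest of $r_0,\dots,r_{T-1}$, and let $\hat L=\max_{B(x_0,\hat r)}\ell$.

**Lemma C.2.** *We have*

$$f(\hat x)-f(x_\star)\le4\hat L(\hat r+2R)(Q+\lambda_k). \tag{9}$$

*Moreover, if $\hat r>4R$, then $Q\ge\lambda(\hat r)/8$.*

*Proof.* The subgradient inequalities for $f$ and $d(\cdot,x_0)$ give

$$Q\ge\frac1T\sum_{t<T}\frac{f(x_t)-f(x_\star)}{\ell(x_t)\,\rho_{t,k}(x_t)}+\frac1T\sum_{t<T}q_t,\qquad q_t:=\frac{\lambda(r_t)(r_t-d_0)}{\rho_{t,k}(x_t)}. \tag{10}$$

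If $q_t<0$, then $r_t<d_0\le R$, and so $\lambda(r_t)\le\lambda_k$. Hence $q_t\ge-\lambda_k$ for every $t$. The first average in (10) is therefore at most $Q+\lambda_k$.

Its terms are nonnegative, so we may keep only those of the $\lceil T/4\rceil$ iterates that form $\hat x$. Their denominators are at most $\hat L(\hat r+2R)$. The averaging inequality of Section 2.2 now gives (9).

Suppose $\hat r>4R$. More than $3T/4$ iterates have $r_t\ge\hat r$, and each of them satisfies

$$q_t\ge\lambda(\hat r)\,\frac{r_t-R}{r_t+2R}\ge\frac{\lambda(\hat r)}2.$$

The others satisfy $q_t\ge-\lambda_k\ge-\lambda(\hat r)$. By (10), $Q\ge(\frac38-\frac14)\lambda(\hat r)$. ∎

### C.4. Proof of Theorem 3.4

Since $60\sqrt2<700/8$, Lemma C.1 with $z=2b_j$ gives

$$\mathbb P(Q\ge\lambda_j/8)\le2e^{-2b_j}\qquad(j\ge k). \tag{11}$$

**Part (a).** With probability at least $1-2e^{-2b_k}\ge1-\delta$, we have $Q<\lambda_k/8$. On this event, Lemma C.2 forces $\hat r\le4R$. Then (9) bounds the gap by $24L_\star R\cdot\frac98\lambda_k=27L_\star R\lambda_k$.

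**Part (b).** For $j\ge k+3$, Lemma C.2 shows that $\hat r>R_{j-1}$ implies $Q\ge\lambda_j/8$. By (11) and $b_j\ge j+1$,

$$\mathbb E\hat r^2\le16R^2+\sum_{j\ge k+3}4^j\epsilon^2\cdot2e^{-2j-2}\le17R^2.$$

Integrating the tail in Lemma C.1 gives

$$\mathbb EQ_+^2\le\frac{3600}T\big(2b_k+2e^{-2b_k}\big)\le\lambda_k^2.$$

By (9) and Cauchy–Schwarz, the expected gap is at most $4L(\sqrt{17}+2)R\cdot2\lambda_k\le50LR\lambda_k$. ∎

## D. Lower Bound Analysis

### D.1. Supporting Analysis

Fix a global orthonormal frame $E_1,\dots,E_n$, which exists because $\mathcal M$ is diffeomorphic to $\mathbb R^n$. For $u\in\mathcal M$ and $\alpha\in[0,1/2]$, take $f=\alpha\,d(\cdot,u)$. At $x$, the oracle returns $\sum_i\sigma_iE_i(x)$, where the $\sigma_i\in\{\pm1\}$ are independent with means

$$\mu_i=\alpha\langle e_u(x),E_i(x)\rangle.$$

By Hoeffding's lemma, Assumption 3.2 holds with $\ell\equiv1$. Every answer has norm $\sqrt n$. Dividing both $f$ and the oracle by $\sqrt n$ thus gives the norm-bounded version of each bound below.

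Let $\mathbb P_{u,\alpha}$ be the law of the whole interaction, including the algorithm's randomness. Let $\mathbb P_0$ be the law when $\alpha=0$.

**Lemma D.1.** *For every event $A$,*

$$\mathbb P_{u,\alpha}(A)^2\le e^{T\alpha^2}\,\mathbb P_0(A),\qquad\mathbb P_0(A)^2\le e^{2T\alpha^2}\,\mathbb P_{u,\alpha}(A).$$

*Proof.* The likelihood ratio is $\Lambda=\prod_{t,i}(1+\sigma_{t,i}\mu_{t,i})$. Under $\mathbb P_0$ and given the past, the factor for round $t$ has second moment $\prod_i(1+\mu_{t,i}^2)\le e^{\alpha^2}$. Its reciprocal has mean $\prod_i(1-\mu_{t,i}^2)^{-1}\le e^{2\alpha^2}$. Hence $\mathbb E_0\Lambda^2\le e^{T\alpha^2}$ and $\mathbb E_0\Lambda^{-1}\le e^{2T\alpha^2}$.

Apply Cauchy–Schwarz to $\mathbb E_0[1_A\cdot\Lambda]$ and to $\mathbb E_0[1_A\Lambda^{1/2}\cdot\Lambda^{-1/2}]$. ∎

**Lemma D.2.** *Let $N\ge4$ and $\alpha=\frac12\omega(\log N)$. For any points $u_1,\dots,u_N$ and disjoint events $A_1,\dots,A_N$, at least half of the indices satisfy $\mathbb P_{u_i,\alpha}(A_i^c)>1/8$.*

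*Proof.* Lemma D.1 gives $\sum_i\mathbb P_{u_i,\alpha}(A_i)^2\le N^{1/4}$. So at most $\frac{64}{49}N^{1/4}\le N/2$ of these probabilities are at least $7/8$. ∎

### D.2. Proof of Theorem 3.6

Let $\hat x$ denote the algorithm's output. Since $\omega(b+b')\le\sqrt2\max\{\omega(b),\omega(b')\}$, it suffices to obtain each term separately.

**Part (a).** Let $u_1,\dots,u_N$ attain (2), so that $N=e^{h(R)}\ge4$. The events $A_i=\{d(\hat x,u_i)<R/8\}$ are disjoint. By Lemma D.2, on some instance the gap is at least $R\,\omega(h(R))/16$ with probability greater than $1/8$. This gives the entropy term in both bounds.

For the confidence term, choose $i$ with $\mathbb P_0(A_i^c)\ge3/4$, and set $\alpha=\frac12\omega(\log(1/\delta))$. Lemma D.1 gives

$$\mathbb P_{u_i,\alpha}(A_i^c)\ge\tfrac9{16}\sqrt\delta>\delta.$$

Thus $\mathrm{Err}_\delta(R)\ge R\,\omega(\log(1/\delta))/16$.

**Part (b).** For $i=1,\dots,N$, choose $u_i$ at distance $R_i=2^i\epsilon$ from $x_0$. The event $A_i=\{d(\hat x,u_i)<R_i/3\}$ forces $d(\hat x,x_0)\in(2R_i/3,4R_i/3)$, so these events are disjoint. By Lemma D.2, at least half of the indices have $\mathrm{Err}_\delta(R_i)\ge R_i\,\omega(\log N)/6$. Combine this with (a).

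**Part (c).** If $R<2^{14}\epsilon$, then $\log(R/\epsilon)\le7h(R)$ and (a) suffices. Otherwise, choose $u$ at distance $R$ from $x_0$, and let $A=\{d(\hat x,u)<R/2\}$.

Apply the hypothesis to the instance with minimizer $x_0$ and slope $\alpha_0=1/(2\sqrt T)$. On $A$ its gap is at least $\alpha_0R/2$, so $\mathbb P_{x_0,\alpha_0}(A)\le4\epsilon/R$. By Lemma D.1, $\mathbb P_0(A)^2\le7\epsilon/R$.

Now take $\alpha=\frac12\omega(\log(R/\epsilon))$. The same lemma gives

$$\mathbb P_{u,\alpha}(A)^2\le(R/\epsilon)^{1/4}\sqrt{7\epsilon/R}\le1/4.$$

Hence $\mathrm{Err}(R)\ge\alpha R/4$. Combine this with (a). ∎

### D.3. Proof of Corollary 3.9

In this proof, constants may depend on $\mathcal M$, $x_0$, $\epsilon$, $\delta$ and $A$, but not on $R$ or $T$. By Corollary 3.7 and the hypothesis on $h$, both minimax errors are of order $R\,\omega(h(R))$.

**Sufficiency.** Since $h\ge\log4$, each growth condition makes the corresponding extra term in Corollary 3.5 of order $O(h(R))$ for all $R\ge\epsilon$. RCB then matches the minimax error up to a constant.

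**Necessity in expectation.** If adaptation is free, then $\mathrm{Err}(0)\le\mathrm{Err}(\epsilon)\le\epsilon'/\sqrt T$ for a constant $\epsilon'\ge\epsilon$. Theorem 3.6(c) gives

$$\omega(\log(R/\epsilon'))\le C\,\omega(h(R))\qquad\text{for all }R\ge\epsilon'\text{ and all }T.$$

Letting $T\to\infty$ yields $\log(R/\epsilon')\le C^2h(R)$.

**Necessity at confidence $\delta$.** Fix $N\ge4$ and $T\ge\log N$. If adaptation is free, Theorem 3.6(b) provides an $i\le N$ with

$$\log N\le Ch(2^i\epsilon)\le Ch(2^N\epsilon).$$

Since $h$ is nondecreasing, $\liminf_{R\to\infty}h(R)/\log\log R>0$. ∎
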